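# Looped Softmax Attention Computes the Score

Claude

*Autonomous unpublished manuscript*

*Trained on Gaussians, Optimal on Every Mixture*

Preprint, January 2027

**Abstract.** One softmax attention layer can represent the Bayes denoiser of a two-component Gaussian mixture whose means have equal norms. How training finds such selective solutions, and whether they survive with finite prompts, were left open. We answer both questions, for general priors, when a single head is looped with tied weights. For all invertible attention and value matrices, the unique equilibrium of the loop is a linear combination of the query and the *score* of the prompt distribution, with coefficients independent of the prompt. Gradient flow on all weights of this equilibrium model converges exponentially from every such initialization. Its limit is the Bayes denoiser of every prior with exponential moments, even if training uses only Gaussian prompts. With $L$ noisy tokens and Gaussian-kernel scores, a trained head of depth $\log L/\log\log L$ has regret $\mathrm{polylog}(L)/L$ uniformly over sub-Gaussian priors, which is minimax up to logarithms. With plain dot-product scores, depth and prompt length polynomial in the dimension give any fixed accuracy on mixtures with a bounded number of components.

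**Keywords** softmax attention · Gaussian mixtures · looped Transformers · Stein's identity · gradient flow · empirical Bayes

## 1 Introduction

Softmax attention can decide, for each query, which part of its prompt matters. Much of its training theory concerns Gaussian prompts, on which it is affine and this ability is invisible. Gabet, Boursier and Boyer (2026) exposed it by passing to Gaussian mixtures. They showed that denoising requires selection, and built a residual layer that is Bayes optimal in context for two spherical components with means of equal norm. They left open how training could discover such a solution, and what becomes of it when the prompt is finite.

For one layer, both questions meet obstacles. The attention gate matches the posterior only for specially tuned weights and special means. As we show below, the risk has spurious local minima, and the known construction needs exponentially many tokens in high dimension.

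These obstacles disappear when the layer is applied repeatedly. Softmax attention maps the score of *any* prompt to a linear function of the query. A residual loop comes to rest when attention cancels its linear input, so it comes to rest at the score. The correct selection is thus supplied by the architecture, and training only has to calibrate two matrices.

**Contributions.** We prove one structural theorem and use it to study training and finite prompts.

- **The equilibrium is the score.** A looped head has a unique equilibrium, which combines the score and the query with prompt-independent coefficients (Theorem 2). On a Gaussian mixture it contains the exact posterior gate, for any number of components and any means and covariances.
- **Training converges globally and transfers to every prior.** One layer can be trapped at the best affine denoiser, however many heads it has (Proposition 3). For the equilibrium model, gradient flow on all weights converges from every initialization to a denoiser that is optimal for all priors at once (Theorem 4). On rotation-invariant Gaussian tasks, training at logarithmic depth is enough (Proposition 5).
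- **Finite prompts suffice.** With Gaussian-kernel scores, the trained loop is near-minimax for nonparametric empirical Bayes (Theorem 7). With dot-product scores, it reaches any fixed accuracy on low-rank mixtures at a cost polynomial in the dimension (Theorem 8), and our rate in the depth is sharp (Proposition 9).

**Related work.** We use the measure formulation of attention (Vuckovic et al., 2020; Boursier and Boyer, 2026). Smart et al. (2025) denoise from clean prompts, and Rosu et al. (2025) implement denoising steps with attention. For noisy prompts, Smart et al. (2026) move the tokens by Gaussian-kernel attention. They prove consistency in a sequential limit, under a condition verified for Gaussian priors, without rates or training. Li et al. (2026) train one layer on high-dimensional mixtures with orthogonal means. Cannella et al. (2026) obtain near-optimal regret in the Poisson model, assuming that pretraining reaches the Bayes predictor.

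Our tools have several sources. Estimating a score by inverting Stein's (1981) identity is due to Li and Turner (2018), and Zhou et al. (2020) do so by Landweber iteration. Our loop turns out to be a row-normalized version of their iteration. With a Gaussian kernel, it is also an iterated bias correction (Bühlmann and Yu, 2003) of the mean shift (Fukunaga and Hostetler, 1975). Cheng et al. (2024) show that attention performs kernel descent on *labeled* prompts. Equilibrium models come from Bai et al. (2019), and linear equilibrium and looped models are trained by Kawaguchi (2021) and Gatmiry et al. (2024). Conservation laws of the kind we use appear in Du et al. (2018). Finally, near-minimax regret is known for nonparametric maximum likelihood, with smaller logarithmic factors than ours (Jiang and Zhang, 2009; Chen and Wu, 2026). The new point is that a trained attention head attains it.

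## 2 Looped Attention on Measures

**Attention as an operator on functions.** For a prompt $\mu$ on $\mathbb R^d$, a matrix $U$ and a fixed $\kappa\ge0$, set
$$
Pu(z)=\frac{\int e^{y^\top Uz-\kappa|y|^2/2}\,u(y)\,d\mu(y)}{\int e^{y^\top Uz-\kappa|y|^2/2}\,d\mu(y)}. \tag{1}
$$
The case $\kappa=0$ is dot-product attention. The case $U=\kappa I$ is Gaussian-kernel attention, or equivalently dot-product attention on tokens augmented by $(|z|^2,1)$. The operator $P$ acts coordinatewise, so it commutes with constant matrices. We write $\mathrm{id}(z)=z$.

Each token is a pair $(z,h)\in\mathbb R^{2d}$ of an input and a state. Queries and keys read the input, values read both, and the layer writes to the state:
$$
h_0=0,\qquad h_{k+1}(z)=h_k(z)+Az+P[B\,\mathrm{id}+Vh_k](z). \tag{2}
$$
This is one residual head with a linear skip, as in the in-context layer of Gabet et al. (2026). There is no MLP. The parameters $\theta=(A,B,U,V)$ are $d\times d$ matrices shared by all layers. An *equilibrium* is a function $h$ such that, $\mu$-almost everywhere, $P|h|<\infty$ and (2) leaves $h$ unchanged.

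**From the gate to the score.** Call $\mu$ *regular* if it has all exponential moments and a weakly differentiable density $p$ whose score $s=\nabla p/p$ lies in $L^2(\mu)$.

**Lemma 1 (Attention linearizes the score).** *If $\mu$ is regular, then*
$$
Ps(z)=-Uz+\kappa\,P\,\mathrm{id}(z)\qquad\text{for all }z. \tag{3}
$$
*If moreover $U$ is invertible, then $P$ is injective: if $P|u|<\infty$ and $Pu=0$ hold $\mu$-a.e., then $u=0$ $\mu$-a.e.*

For symmetric $U$, we use the notation
$$
k(z,y)=e^{y^\top Uz-\kappa(|y|^2+|z|^2)/2},\qquad M(z)=\int k(z,y)\,d\mu(y),\qquad d\nu=M\,d\mu .
$$

**Theorem 2 (The equilibrium is the score).** *Let $\mu$ be regular, and let $U$ and $V$ be invertible.*

*(i) The loop (2) has exactly one equilibrium, namely*
$$
h_\theta(z)=\Theta_s\,s(z)+\Theta_z\,z,\qquad \Theta_s=V^{-1}AU^{-1},\quad \Theta_z=-V^{-1}B-\kappa\Theta_s. \tag{4}
$$

*(ii) Suppose that $U$ is symmetric positive definite, that $I+V$ has spectral radius less than one, and that $s,\mathrm{id}\in L^2(\nu)$. Then $h_K\to h_\theta$ in $L^2(\nu)$. If $\kappa=0$ and $p>0$, the convergence also holds in $L^2(\mu)$.*

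The proofs are in Appendix A. We call $\Theta=(\Theta_s,\Theta_z)$ the *effective weights*. They do not depend on $\mu$.

On a Gaussian prompt, $s$ is affine. On a mixture $\sum_j\pi_j\mathcal N(m_j,S_j)$,
$$
s(z)=-\sum_j\mathbb P(j\mid z)\,S_j^{-1}(z-m_j).
$$
The equilibrium therefore contains the exact posterior gate, including the offsets that one dot-product gate cannot encode. This holds before any training.

**Remark (The exponential is forced).** Replace the weights in (1) by a positive $C^1$ function $a(z,y)$, and suppose that (3) holds for all compactly supported regular $\mu$. Integration by parts gives $\int a\,(\nabla_y\log a-Uz+\kappa y)\,d\mu=0$ for all such $\mu$. Hence $\nabla_y\log a=Uz-\kappa y$, and we recover (1).

## 3 Training: Selection Comes for Free

A task is a prior $\rho$ with all exponential moments. We observe $Z=X+\xi g$, where $X\sim\rho$ and $g\sim\mathcal N(0,I)$ are independent and $\xi>0$ is fixed. The law $\mu$ of $Z$ is regular, and Tweedie's formula gives the Bayes denoiser
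$$
f^\star(z)=\mathbb E[X\mid Z=z]=\xi^2s(z)+z .
$$
It corresponds to $\Theta^\star=(\xi^2I,I)$ for every prior.

### 3.1 One layer can be trapped at the affine denoiser

Gabet et al. (2026) show that two heads represent $f^\star$ for a two-component mixture with equal-norm means, and observe numerically that training can approach it. The landscape is nevertheless not benign.

**Proposition 3 (Spurious minima of one layer).** *Let $d=2$ and $\rho=\sum_{j=1}^2\pi_j\mathcal N(m_j,\gamma^2I)$, with linearly independent means of equal norm and positive weights $\pi_1\ne\pi_2$. For every $H\ge2$, the squared risk of the dot-product layer $\sum_{j=1}^HV_jP_{U_j}\mathrm{id}$ has a nonglobal local minimum, at which the layer is the best affine denoiser.*

### 3.2 Global convergence of gradient flow

Now draw $\rho$ from a task distribution with $\mathbb E|Z|^2<\infty$. On the open set where $U$ and $V$ are invertible, define the equilibrium risk
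$$
\mathcal R(\theta)=\mathbb E|X-h_\theta(Z)|^2 .
$$
Let $\mathcal R^\star$ be the average Bayes risk, and let $\psi=(s,\mathrm{id})$. We call the task distribution *nondegenerate* if
$$
\Psi=\mathbb E\big[\psi(Z)\psi(Z)^\top\big]\succ0,
$$
where the expectation includes the task.

This condition is mild. It holds as soon as the prior means are not almost surely confined to a proper linear subspace. It also holds for a pair of priors $\mathcal N(0,\gamma_1^2I)$, $\mathcal N(0,\gamma_2^2I)$ with $\gamma_1^2\neq\gamma_2^2$, and for the single task of Proposition 3 (Appendix B.2).

**Theorem 4 (Global convergence and universal transfer).** *Assume that the task distribution is nondegenerate. From every initialization with $U$ and $V$ invertible, the flow $\dot\theta=-\nabla\mathcal R(\theta)$ on all four matrices exists for all time and converges exponentially. The limit $\theta_\infty$ has invertible $U$ and $V$, and*
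$$
h_{\theta_\infty}(z)=\mathbb E[X\mid Z=z]
$$
*for every prior with all exponential moments, whether or not it occurs in training.*

In particular, training may use Gaussian priors only. Every target seen in training is then affine, yet the trained head performs exact posterior selection on every mixture.

The risk is convex in $\Theta$, but the parameterization (4) is singular where $U$ or $V$ is. Two conserved matrices,
$$
AA^\top+BB^\top+VV^\top\qquad\text{and}\qquad A^\top A+U^\top U, \tag{5}
$$
keep the flow away from both this set and infinity (Appendix B.3).

### 3.3 Training at finite depth

Theorem 4 treats the equilibrium as an implicit layer, since the loop need not converge for arbitrary weights. The next result trains the unrolled network, whose risk is $\mathcal R_K(\theta)=\mathbb E|X-h_K(Z)|^2$. From now on, $\sigma^2=\gamma^2+\xi^2$.

**Proposition 5 (Short loops suffice for training).** *Let $\kappa=0$. Suppose that the tasks are Gaussians $\mathcal N(m,\Gamma)$ with $|m|\le R$ and $\Gamma\preceq\gamma^2I$, and that their law is nondegenerate and orthogonally invariant. Run gradient flow on $\mathcal R_K$, in all four matrices, from*
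$$
A=B=0,\qquad U=\beta_0I,\qquad V=-\tfrac12I,\qquad \beta_0=1/(32\sigma^2d).
$$
*There is $c>0$ such that, for all large $K$ and all times $t\in[K,e^{cK}]$,*
$$
\|\Theta_t-\Theta^\star\|_F\le e^{-cK},\qquad U_t=\beta_tI,\qquad V_t=-\eta_tI,
$$
*with $\beta_t\in[c,\beta_0]$ and $\eta_t\in[c,1]$.*

Since the weights are tied, the trained head can be looped for longer at test time.

## 4 Finite Prompts: Attention as Empirical Bayes

We now run $K$ steps of (2) on the empirical measure of $L$ independent noisy tokens $Z_i=X_i+\xi g_i$. Writing $\mathrm{mmse}(\rho)$ for the Bayes risk, the regret is
$$
\mathrm{Reg}(\rho)=\mathbb E\frac1L\sum_i|h_K(Z_i)-X_i|^2-\mathrm{mmse}(\rho)=\mathbb E\frac1L\sum_i|h_K(Z_i)-f^\star(Z_i)|^2 .
$$
By exchangeability, this is also the excess risk of a query appended to $L-1$ context tokens. The value $L=\infty$ denotes the population prompt.

### 4.1 From features to regret

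Fix $\kappa$, $U=\beta I$ and $V=-\eta I$. Then $(A,B)\mapsto\Theta$ is a linear bijection, and
$$
h_K=\Theta_sF_s+\Theta_zF_{\mathrm{id}}=\Theta F,
$$
where $F_s$ and $F_{\mathrm{id}}$ are the outputs for $\Theta=(I,0)$ and $\Theta=(0,I)$. For a class $\mathcal P$ of priors, put
$$
\varepsilon^2=\sup_{\rho\in\mathcal P}\mathbb E\frac1L\sum_i|F(Z_i)-\psi(Z_i)|^2,\qquad \Lambda=\sup_{\rho\in\mathcal P}\big\|\mathbb E\,\psi(Z)\psi(Z)^\top\big\|_{\rm op}.
$$
The *trained head* is the limit of gradient flow on $(A,B)$, from any initialization, for the expected squared loss at depth $K$ and prompt length $L$. The training tasks follow any nondegenerate distribution on $\mathcal P$, and $\lambda=\lambda_{\min}(\Psi)$.

**Lemma 6 (Transfer).** *For all $\Theta$ and all $\rho\in\mathcal P$,*
$$
\mathrm{Reg}(\rho)^{1/2}\le\|\Theta\|_{\rm op}\,\varepsilon+\sqrt\Lambda\,\|\Theta-\Theta^\star\|_F. \tag{6}
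$$
*If $\varepsilon^2\le\lambda/4$, the trained head satisfies*
$$
\sup_{\rho\in\mathcal P}\mathrm{Reg}(\rho)\le(1+\xi^4)\big(3+4\sqrt{\Lambda/\lambda}\big)^2\varepsilon^2 .
$$

### 4.2 Near-minimax regret at sublogarithmic depth

Let $\mathcal S$ be the class of all priors with $\mathbb Ee^{|X|^2/R^2}\le2$. Every finite Gaussian mixture belongs to $\mathcal S$ for some $R$.

**Theorem 7 (A trained head is near-minimax).** *Take $\mathcal P=\mathcal S$ and*
$$
\kappa=\beta=(\log L)^4,\qquad\eta=1,\qquad K=\lceil\log L/\log\log L\rceil .
$$
*There is $C=C(d,R,\xi,\lambda)$ such that, for all $L\ge C$, the trained head satisfies*
$$
\sup_{\rho\in\mathcal S}\mathrm{Reg}(\rho)\le C\,\frac{(\log L)^{3d+8}}{L}.
$$

No estimator has worst-case regret below $c(\log L)^2/L$, already for sub-Gaussian priors on a line (Polyanskiy and Wu, 2021, Theorem 1). The rate is therefore optimal up to logarithms. The theorem needs no separation between components, no bound on their number and no clipping. The training tasks may again all be Gaussian.

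The proof (Appendix C.2) uses analyticity of the score to show that the bias bound shrinks by a factor $\sqrt{\log L}$ per layer. The main difficulty is that $I-P$ need not contract in the norm that defines the regret. We construct a weighted norm in which it almost does, even in the sparse tails of the sample.

### 4.3 Dot-product attention in high dimension

Let $\mathcal M$ be the class of priors $\varpi*\mathcal N(0,\Gamma)$, where $0\preceq\Gamma\preceq\gamma^2I$ and $\varpi$ is supported in the centered ball of radius $R$ of some subspace of dimension at most $r$. The subspace and $\Gamma$ are unknown. The class contains all such shared-covariance mixtures with $r$ components.

**Theorem 8 (Polynomial prompts in high dimension).** *Take $\mathcal P=\mathcal M$, $\kappa=0$, $\beta\in[c_0/d,\,1/(32\sigma^2d)]$ and $\eta\in[c_0,1]$, where $c_0>0$. There are $c,C>0$, depending only on $(r,R,\gamma,\xi,c_0)$, such that for $K\ge(2d)^C$ and $CdK\le L\le\infty$,*
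$$
\varepsilon^2\le C\exp\left(-c\sqrt{\frac{\log K}{\log2d}}\right)+C\,\frac{dK}L. \tag{7}
$$
*Once the right-hand side is at most $\lambda/4$, the trained head has regret at most $C(1+1/\lambda)\varepsilon^2$ on all of $\mathcal M$.*

The regret here is summed over all $d$ coordinates. By (6), the fully trained weights of Proposition 5 also satisfy (7), with constants depending on $d$ and an additive error exponentially small in the training depth.

For comparison, the head $U=\sigma^{-2}I$ of Gabet et al. (2026) must return $Z+O(1)$, whose inner product with the query $Z$ has order $d$. A convex combination of $L$ tokens independent of $Z$ has inner product at most $O_{\mathbb P}(\sqrt{d\log L})$ with $Z$. That construction thus needs $L\ge e^{cd}$.

The slow decay in $K$ is a real feature of the dot-product loop.

**Proposition 9 (The depth rate is sharp).** *In the setting of Theorem 8, let $d=1$, $L=\infty$ and $\rho=\frac12(\delta_R+\delta_{-R})$. For all large $K$, every choice of $(A,B)$ has $\mathrm{Reg}(\rho)\ge e^{-C\sqrt{\log K}}$.*

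## 5 Conclusion

A looped softmax head inverts Stein's identity. Its equilibrium is affine on Gaussian prompts and selective on mixtures because the score is. Training only calibrates two effective matrices, which explains both its global convergence and its transfer to unseen priors.

The results have limits. Queries and keys read only the input, and training follows the expected risk. With finite prompts we train only $(A,B)$, although these realize every effective weight. The near-minimax rate uses the token norms and a fixed dimension. Training all weights on finite prompts, and letting the attention pattern evolve with depth, remain open.

# Appendix

| Main-text result | Proof location |
|---|---|
| Lemma 1, Theorem 2 | A.1, A.2 |
| Proposition 3 | B.1 |
| Theorem 4, Proposition 5 | B.3, B.4 |
| Lemma 6, Theorem 7 | C.1, C.2 |
| Theorem 8, Proposition 9 | C.3, C.4 |

The positive constants $c,C$ may change from line to line.

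## A Proofs for Section 2

### A.1 Stein's identity and injectivity (proof of Lemma 1)

Let $a(y)=e^{y^\top Uz-\kappa|y|^2/2}$. The integrable function $ap$ has weak gradient $ap\,(Uz-\kappa y+s)$, which is integrable by Cauchy–Schwarz. Its integral therefore vanishes, which is (3).

For injectivity, consider the Laplace transform of the measure $e^{-\kappa|y|^2/2}u\,d\mu$. It converges absolutely and vanishes at $Uz$ for $\mu$-a.e. $z$, hence on a set of positive Lebesgue measure. Its domain of absolute convergence is convex and so has a null boundary. The transform is analytic on the interior of this domain, so it vanishes there identically. Uniqueness of Laplace transforms gives $u=0$ $\mu$-a.e. ∎

### A.2 The equilibrium (proof of Theorem 2)

(i) By (3), $Az=-AU^{-1}P[s-\kappa\,\mathrm{id}](z)$. The equilibrium equation is thus
$$
P\big[B\,\mathrm{id}+Vh-AU^{-1}(s-\kappa\,\mathrm{id})\big]=0 .
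$$
By injectivity it is equivalent to (4).

(ii) The measure $\nu$ is finite, because $M$ is locally bounded and $\mathrm{id}\in L^2(\nu)$. The Markov operator $P$ satisfies
$$
\langle u,Pv\rangle_\nu=\iint k(z,y)u(z)v(y)\,d\mu(z)\,d\mu(y),
$$
and $k$ is a positive semidefinite kernel. Hence $P$ is self-adjoint on $L^2(\nu)$ with spectrum in $[0,1]$. The same holds for empirical prompts, which we use in Appendix C.

By Lemma 1 and the spectral theorem, $P$ is unitarily equivalent to multiplication by a function $x$ with values in $(0,1]$. Choose a Euclidean norm on $\mathbb R^d$ in which $\|I+V\|\le1-c$. By convexity, $\|I+xV\|\le1-cx$. Since $h_K-h_\theta=-(I+VP)^Kh_\theta$, dominated convergence gives $h_K\to h_\theta$ in $L^2(\nu)$.

If $\kappa=0$, then $M(z)\ge\mu\{y:y^\top Uz\ge0\}$. This set contains an orthant, so $M$ is bounded below when $p>0$. ∎

## B Proofs and Complements for Section 3

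### B.1 Spurious minima (proof of Proposition 3)

Let $\Delta=m_1-m_2$, let $n$ be a unit vector orthogonal to $\Delta$, and let $\bar m=\mathbb EZ$. Linear independence gives $n^\top\bar m=n^\top m_2\ne0$. Let $\varphi$ be the logistic sigmoid and $s_0=\log(\pi_1/\pi_2)$, so that $\varphi''(s_0)\ne0$. By the mixture formula of Gabet et al. (2026), head $j$ returns
$$
\sigma^2V_jU_jz+V_jm_2+V_jΔ\,\varphi(s_0+q_j^\top z),\qquad q_j=U_j^\top\Delta .
$$

**The residual of the affine denoiser.** Let $Y$ be the indicator of the first component, and let $t=\Delta^\top(Z-\bar m)/|\Delta|^2$. Then $t$ equals $Y-\pi_1$ plus an independent centered Gaussian, and $n^\top Z$ is independent of $(Y,t)$. We have
$$
f^\star(Z)=\frac{\gamma^2}{\sigma^2}Z+\frac{\xi^2}{\sigma^2}\big(m_2+\Delta\,\mathbb E[Y\mid t]\big).
$$
The best affine denoiser $f_0(z)=Wz+b$ therefore satisfies $n^\top b=(\xi^2/\sigma^2)\,n^\top m_2\ne0$ and $f^\star-f_0=e(t)\Delta$, where
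$$
e(t)=\frac{\xi^2}{\sigma^2}\big(\mathbb E[Y\mid t]-\pi_1-\alpha t\big),\qquad\alpha=\frac{\operatorname{Var}Y}{\operatorname{Var}t}<1 .
$$
The function $e$ is orthogonal to $1$ and $t$, while
$$
\mathbb E[e(t)t^2]=\frac{\xi^2}{\sigma^2}(1-\alpha)\,\mathbb E(Y-\pi_1)^3\ne0 .
$$

**The candidate point.** Set $V_j\Delta=\pm\Delta$ for all $j$, with the sign opposite to that of $\varphi''(s_0)\mathbb E[e(t)t^2]$. The condition $\sum_jV_j\bar m=b$ then prescribes $\sum_jV_jn$, and this vector is nonzero because $n^\top b\ne0$. As $H\ge2$, we can choose vectors $V_jn$ that have this sum and span $\mathbb R^2$. Finally take $U_j=nu_j^\top$ with $\sigma^2\sum_j(V_jn)u_j^\top=W$. Then all $q_j$ vanish and the layer equals $f_0$.

**Local minimality.** For nearby parameters, write $q_j^\top Z=a_jt+w_j$, where $a_j=q_j^\top\Delta$ and $w_j$ is independent of $t$. A Taylor expansion in $a_j$ gives
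$$
\mathbb E\big[e(t)\varphi(s_0+q_j^\top Z)\big]=\tfrac12a_j^2\big(\varphi''(s_0)\mathbb E[e(t)t^2]+o(1)\big).
$$
Since $e(t)$ is orthogonal to affine functions, the risk of the layer $f$ exceeds that of $f_0$ by
$$
\mathbb E|f-f_0|^2-2\sum_j(\Delta^\top V_j\Delta)\,\mathbb E\big[e(t)\varphi(s_0+q_j^\top Z)\big].
$$
By our choice of sign, this is nonnegative near the candidate point. The minimum is not global, because $e\ne0$ and two heads can realize $f^\star$. ∎

### B.2 Examples of nondegeneracy (complement to Theorem 4)

Suppose that $u^\top s(Z)+v^\top Z=0$ almost surely. We check that $u=v=0$ in each example.

Every task has $\mathbb Es(Z)=0$ and $\mathbb E[Zs(Z)^\top]=-I$. The first identity makes $v$ orthogonal to almost every prior mean. If these means are not confined to a subspace, then $v=0$, and the second identity gives $u=0$.

For the two centered Gaussians, $v=u/(\gamma_i^2+\xi^2)$ for $i=1,2$, so $u=v=0$.

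In Proposition 3, $s(z)=\sigma^{-2}(m_2+\Delta\,\mathbb E[Y\mid Z=z]-z)$. The nonaffine term forces $u\perp\Delta$, and the constant term then forces $u\perp m_2$. So $u=0$, and hence $v=0$.

### B.3 Global convergence (proof of Theorem 4)

By Theorem 2,
$$
\mathcal R(\theta)-\mathcal R^\star=\operatorname{tr}\big[(\Theta-\Theta^\star)\Psi(\Theta-\Theta^\star)^\top\big].
$$
This is a strongly convex quadratic function $Q(N,E)$ of $N=V^{-1}AU^{-1}$ and $E=V^{-1}B$, with minimum zero. The risk decreases along the flow, so $N$ and $E$ stay bounded.

**Step 1: Conservation laws.** For every invertible $G$, the risk is unchanged by $(A,B,V)\mapsto(GA,GB,GV)$ and by $(A,U)\mapsto(AG,UG)$. Differentiating at $G=I$ gives
$$
(\nabla_A\mathcal R)A^\top+(\nabla_B\mathcal R)B^\top+(\nabla_V\mathcal R)V^\top=0,\qquad A^\top\nabla_A\mathcal R+U^\top\nabla_U\mathcal R=0 .
$$
The two matrices in (5) are therefore constant. Call them $H_1$ and $H_2$. Both are positive definite, and they bound $A,B,U,V$.

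**Step 2: No singularity.** Substituting $A=VNU$ and $B=VE$ in (5) yields
$$
V^{-1}H_1V^{-\top}=I+EE^\top+NUU^\top N^\top,\qquad U^{-\top}H_2U^{-1}=I+N^\top V^\top VN .
$$
The right-hand sides are bounded, hence so are $V^{-1}$ and $U^{-1}$. The trajectory stays in a compact subset of the domain of $\mathcal R$, and exists for all time.

**Step 3: Exponential convergence.** We have $\nabla_A\mathcal R=V^{-\top}(\nabla_NQ)U^{-\top}$ and $\nabla_B\mathcal R=V^{-\top}\nabla_EQ$. As $U$ and $V$ are bounded,
$$
-\dot Q=|\nabla\mathcal R|^2\ge c|\nabla Q|^2\ge cQ .
$$
Thus $Q\le Ce^{-ct}$. On the compact set of Step 2, $|\dot\theta|\le C|\nabla Q|\le C\sqrt Q$. So $\theta_t$ converges exponentially to a point with $\Theta=\Theta^\star$. Theorem 2 and Tweedie's formula conclude the proof for every prior. ∎

### B.4 Finite-depth training (proof of Proposition 5)

Both $\mathcal R$ and $\mathcal R_K$ are invariant under simultaneous orthogonal conjugation of the four matrices. Both flows therefore stay in the fixed subspace $\theta=(aI,bI,\beta I,-\eta I)$. By (5) and Step 2 above, the equilibrium flow stays in a compact set on which $c\le\beta\le\beta_0$ and $c\le\eta\le1/2$.

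On the prompt $\mathcal N(m,S)$, where $\xi^2I\preceq S\preceq\sigma^2I$, the operator $P$ maps $Gz+v$ to $\beta GSz+Gm+v$. Hence $h_k-h_\theta=G_kz+v_k$, with
$$
G_{k+1}=G_k(I-\eta\beta S),\qquad v_{k+1}=(1-\eta)v_k-\eta G_km .
$$
These sequences decay exponentially, uniformly over the tasks and over a complex neighborhood of the compact set. Both risks extend holomorphically to this neighborhood, and there $|\mathcal R_K-\mathcal R|\le Ce^{-cK}$. Cauchy's estimate gives the same bound for the gradients on a smaller neighborhood.

By Grönwall's lemma, the two flows differ by at most $Ce^{Ct-cK}$ as long as this quantity is small. Take $T=c_1K$ with $c_1\le1$ small. By Theorem 4, the depth-$K$ flow satisfies $|\theta_T-\theta_\infty|\le Ce^{-c_2K}$, and so $\mathcal R_K(\theta_T)-\mathcal R^\star\le Ce^{-c_2K}$, for some $c_2>0$.

Since $\mathcal R_K\ge\mathcal R^\star$, for $t\ge T$ we get
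$$
|\theta_t-\theta_T|^2\le(t-T)\int_T^t|\dot\theta|^2\le Cte^{-c_2K}.
$$
Thus $\theta_t$ stays exponentially close to $\theta_\infty$ up to time $e^{c_2K/2}$. Finally $a_\infty\ne0$, so $\beta_\infty^2=\beta_0^2-a_\infty^2<\beta_0^2$. This gives the stated ranges. ∎

## C Proofs for Section 4

### C.1 Transfer (proof of Lemma 6)

The decomposition
$$
\Theta F-f^\star=\Theta(F-\psi)+(\Theta-\Theta^\star)\psi \tag{8}
$$
gives (6). The training loss is a nonnegative convex quadratic in $(A,B)$, so gradient flow converges to a minimizer $\Theta$.

Put $D=\|\Theta-\Theta^\star\|_F$ and $a=\|\Theta^\star\|_{\rm op}=\sqrt{1+\xi^4}$. The square root of the training regret of $\Theta$ is at most that of $\Theta^\star$, hence at most $a\varepsilon$. By (8), it is at least $\sqrt\lambda D-(a+D)\varepsilon$. If $\varepsilon\le\sqrt\lambda/2$, it follows that $D\le4a\varepsilon/\sqrt\lambda\le2a$. Substituting in (6) finishes the proof. ∎

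### C.2 Near-minimax regret (proof of Theorem 7)

Write $\ell=\log L$ and $\tau=\ell^{-4}$, so that $k(x,y)=e^{-|x-y|^2/2\tau}$. Constants depend on $(d,R,\xi)$, and $L$ is large. Since $\Lambda\le C$, by Lemma 6 it suffices to prove $\varepsilon^2\le C\ell^{3d+8}/L$.

Let $P$ and $M$ refer to the population prompt, and $\widehat P$ to the empirical one. For $f\in\{s,\mathrm{id}\}$, the feature $F_f$ is the $K$-th iterate of
$$
h_{n+1}=h_n+a\,\mathrm{id}+\widehat P(b\,\mathrm{id}-h_n),
$$
where $(a,b)=(-1/\tau,1/\tau)$ for $f=s$ and $(a,b)=(0,1)$ for $f=\mathrm{id}$. In both cases $Pf=a\,\mathrm{id}+bP\,\mathrm{id}$. The population iterates are therefore $f-u_n$, where $u_n=(I-P)^nf$.

Deterministically,
$$
\max_i|F_f(Z_i)|\le2^{K+1}\tau^{-1}\max_i|Z_i|\le L\max_i|Z_i|. \tag{9}
$$
By Cauchy–Schwarz, events of probability $O(L^{-10})$ thus contribute $O(1/L)$ to all mean squared errors below.

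In Steps 1–3 we assume that $\rho$ is supported in a centered ball of radius $C\sqrt\ell$. Step 4 removes this assumption.

**Step 1: The population bias.** Let $p_\tau$ be the density of $\rho*\mathcal N(0,(\xi^2+\tau)I)$. Then $M=(2\pi\tau)^{d/2}p_\tau$ and $p\le Cp_\tau$. If $\phi$ is the density of $\mathcal N(0,\xi^2I)$, then
$$
p(x+iy)=e^{(|y|^2/2-iy^\top x)/\xi^2}\int\phi(x-m)\,e^{iy^\top m/\xi^2}\,d\rho(m).
$$
Take $\delta=c/\sqrt\ell$, so that the phase $y^\top m/\xi^2$ lies in $[-1,1]$ for $|y|\le\delta$. On this strip,
$$
c\,p(x)\le|p(x+iy)|\le Cp(x),\qquad|s(x+iy)|\le C(\sqrt\ell+|x|). \tag{10}
$$
The same bounds hold for $p_\tau$ and its score.

The kernel $P(x,dx')$ is a mixture, over $m\in\operatorname{supp}\rho$, of Gaussians with mean $x-\tau(x-m)/(\xi^2+\tau)$ and variance at most $\tau$. Under this kernel, the distance $D=|x'-x|$ can be coupled with a standard Gaussian vector $g$ so that
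$$
D\le\sqrt\tau\,(C+|g|)+C\tau|x|. \tag{11}
$$
In particular, $\mathbb E[De^{2D}]\le C(\sqrt\tau+\tau|x|)e^{C\tau|x|}\le C\sqrt\tau\,e^{\sqrt\tau|x|}$.

For $0\le n\le K$ and holomorphic $u$, define
$$
\omega_n(x)=(\sqrt\ell+|x|)e^{n\sqrt\tau|x|},\qquad\|u\|_{(n)}=\sup_{x,\ |y|<\delta(1-n/2K)}\frac{|u(x+iy)|}{\omega_n(x)} .
$$
Note that $\omega_n(x')\le\omega_n(x)e^{2|x'-x|}$. If $\|u\|_{(n)}<\infty$, the formula
$$
Pu(w)=\frac{\mathbb E\big[u(w+\sqrt\tau g)\,p(w+\sqrt\tau g)\big]}{p_\tau(w)}
$$
extends $Pu$ holomorphically to the same strip. By (10),
$$
|(I-P)u(x+iy)|\le C\int|u(x'+iy)-u(x+iy)|\,P(x,dx').
$$
On the strip of index $n+1$, Cauchy's estimate gives $|\nabla u|\le C(K/\delta)\|u\|_{(n)}\,\omega_n$. Together with (11), this yields
$$
\|(I-P)u\|_{(n+1)}\le\frac{CK\sqrt\tau}{\delta}\|u\|_{(n)}\le\ell^{-1/2}\|u\|_{(n)} .
$$
Since $\|f\|_{(0)}\le C$ and $\ell^{-K}\le1/L$, we obtain
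$$
|u_n(x)|\le C\ell^{-n/2}\omega_n(x),\qquad\mathbb E|u_K(Z)|^2\le C\ell/L. \tag{12}
$$

**Step 2: Stability of the empirical loop.** Put
$$
k_{ij}=k(Z_i,Z_j),\qquad d_i=\sum_jk_{ij}\ge1,\qquad w_i=(1+LM(Z_i))^{-1/2}.
$$
For a large constant $C_1$, let $\mathcal E$ be the event that, for all $i$,
$$
|Z_i|\le T:=C_1\sqrt\ell\qquad\text{and}\qquad d_iw_i^2\ge\frac1{C_1\ell}.
$$
Then $\mathbb P(\mathcal E^c)\le L^{-10}$. The first condition follows from Gaussian tails. For the second, condition on $Z_i$. If $(L-1)M(Z_i)\le100\ell$, use $d_i\ge1$. Otherwise, Chernoff's bound gives $d_i\ge(L-1)M(Z_i)/2$ except with probability $L^{-12}$.

For functions on the sample, define
$$
\|u\|_*^2=\frac1L\sum_id_iw_i^2|u(Z_i)|^2 .
$$
On $\mathcal E$, the empirical mean square of $u$ is at most $C\ell\|u\|_*^2$.

We now conjugate by the slowly varying weights $w_i$, as in the method of Davies (1987). The symmetric matrix $Q_{ij}=k_{ij}/\sqrt{d_id_j}$ has spectrum in $[0,1]$. With $W=\operatorname{diag}(w_i)$, the operator norm of $I-\widehat P$ for $\|\cdot\|_*$ equals $\|I-WQW^{-1}\|_{\rm op}$.

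On the ball of radius $T$, we have $|\nabla\log(1+LM)|\le|\nabla\log p_\tau|\le C\sqrt\ell$. On $\mathcal E$, there are therefore two cases:

- If $|Z_i-Z_j|\le\sqrt{8\tau\ell}$, then $|w_i/w_j-1|\le C\ell\sqrt\tau=C/\ell$.
- Otherwise $Q_{ij}\le L^{-4}$, while $|w_i/w_j-1|\le\sqrt{1+L}$.

Hence $|WQW^{-1}-Q|\le(C/\ell)Q+L^{-3}$ entrywise. So $I-\widehat P$ has norm at most $1+C/\ell$. As $K\le\ell$, on $\mathcal E$,
$$
\|(I-\widehat P)^nu\|_*\le C\|u\|_*\qquad\text{for all }n\le K. \tag{13}
$$

**Step 3: The sampling error.** The difference $e_n=h_n-(f-u_n)$ satisfies $e_0=0$ and
$$
e_{n+1}=(I-\widehat P)e_n+(\widehat P-P)\varphi_n,\qquad\varphi_n=b\,\mathrm{id}-f+u_n .
$$
The functions $\varphi_n$ are deterministic. By (11) and (12), for $|x|\le T$,
$$
\int|\varphi_n(x')-\varphi_n(x)|^2P(x,dx')\le C(b^2\tau+\ell)\le C/\tau. \tag{14}
$$

Write $(\widehat P-P)\varphi_n(Z_i)=S_i/d_i$, where
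$$
S_i=\sum_jk_{ij}\big(\varphi_n(Z_j)-P\varphi_n(Z_i)\big).
$$
Given $Z_i=x$, the terms with $j\ne i$ are independent and centered. If $|x|\le T$, each has second moment at most $CM(x)/\tau$, by (14) and $k^2\le k$. The term $j=i$ has squared norm at most $C/\tau$, by (14) and Jensen's inequality. Thus
$$
\mathbb E\big[|S_i|^2\mid Z_i=x\big]\le C(1+LM(x))/\tau .
$$
On $\mathcal E$ we have $w_i^2/d_i\le C\ell w_i^4$, so
$$
\mathbb E\big[1_{\mathcal E}\|(\widehat P-P)\varphi_n\|_*^2\big]\le\frac{C\ell}\tau\int_{|x|\le T}\frac{p(x)}{LM(x)}\,dx\le\frac{C\ell\,T^d}{L\,\tau^{1+d/2}} .
$$
Summing the recursion with (13), and returning to the empirical mean square, costs a factor $C\ell K^2$. With (9) and (12), we conclude that
$$
\mathbb E\frac1L\sum_i|F_f(Z_i)-f(Z_i)|^2\le\frac{C\ell^{8+5d/2}}L\le\frac{C\ell^{3d+8}}L=:\Delta_L. \tag{15}
$$

**Step 4: General sub-Gaussian priors.** For $\rho\in\mathcal S$, all $X_i$ lie in a centered ball of radius $C\sqrt\ell$ except with probability $L^{-10}$. On this event, they are independent draws from the conditioned prior $\rho'$. By (9) and (15), the error of $F_{\mathrm{id}}$ is $O(\Delta_L)$. For the same reason, the denoiser $\xi^2F_s+F_{\mathrm{id}}$ has mean squared error at most $\mathrm{mmse}(\rho')+O(\Delta_L)$.

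Revealing whether $X$ lies in the ball can only lower the Bayes risk. Hence
$$
\mathrm{mmse}(\rho)\ge(1-L^{-10})\,\mathrm{mmse}(\rho')\ge\mathrm{mmse}(\rho')-d\xi^2L^{-10}.
$$
So $\xi^2F_s+F_{\mathrm{id}}$ has regret $O(\Delta_L)$ under $\rho$. This regret is its mean squared distance to $\xi^2s+\mathrm{id}$. By the triangle inequality, the error of $F_s$ is $O(\Delta_L)$ as well. ∎

### C.3 Dot-product attention (proof of Theorem 8)

Constants do not depend on $d$ here. Let $S=\Gamma+\xi^2I$ and $k(x,y)=e^{\beta x^\top y}$. The reproducing kernel Hilbert space $\mathcal H$ of $k$ is the Fock space of entire functions, with norm $\|u\|_{\mathcal H}^2=\mathbb E|u(W)|^2$, where $W$ has density $(\beta/\pi)^de^{-\beta|w|^2}$ on $\mathbb C^d$. We take $W$ independent of $Z$. Our upper bound on $\beta$ gives
$$
\mathbb Ee^{4\beta|Z|^2}\le e^{8\beta R^2}(1-16\beta\sigma^2)^{-d/2}\le C. \tag{16}
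$$

**Step 1: Polynomial approximation.** We claim that, for $f\in\{s,\mathrm{id}\}$ and $\Omega\ge1$, some polynomial $\tilde f$ satisfies
$$
\|f-\tilde f\|_{L^4(\mu)}\le Ce^{-c\Omega},\qquad\|\tilde f(Z+W)\|_{L^4}\le(2d)^{C\Omega^2}. \tag{17}
$$
Linear terms can be kept exactly, since $\|Z+W\|_{L^4}\le Cd$. It remains to treat
$$
v(z)=s(z)+S^{-1}z=\frac{\int S^{-1}m\;e^{m^\top S^{-1}(z-m/2)}\,d\varpi(m)}{\int e^{m^\top S^{-1}(z-m/2)}\,d\varpi(m)} .
$$
This function depends only on an orthogonal projection $\Pi z$ of rank at most $r$, and we work in the range of $\Pi$. As in (10), $v$ is holomorphic and bounded for $|\operatorname{Im}z|\le\xi^2/R$. Cauchy's estimates give $\|(\nabla^2)^nv\|_\infty\le(Cn)^{2n}$, where $\nabla^2$ is the Laplacian.

Let $\chi$ be a smooth even cutoff, equal to one on the unit ball and supported in the ball of radius two. Let $v_\Omega$ be the image of $v$ under the Fourier multiplier $\chi(\cdot/\Omega)$. The symbol $\chi_1(\omega)=(1-\chi(2\omega))/|\omega|^2$ is the Fourier transform of an integrable function, and
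$$
1-\chi=(1-\chi)\,\chi_1^n\,|\omega|^{2n}.
$$
Therefore $\|v-v_\Omega\|_\infty\le C(Cn/\Omega)^{2n}$. Taking $n=\lfloor c\Omega\rfloor$ gives $\|v-v_\Omega\|_\infty\le Ce^{-c\Omega}$.

The function $v_\Omega$ is bounded and band-limited, so it is entire with $|v_\Omega(w)|\le Ce^{2\Omega|w|}$. Its homogeneous Taylor term of degree $n\ge1$ is thus at most $C(2e\Omega|w|/n)^n$. Gaussian moments in dimension $r$ give
$$
\big\||\Pi Z|^n\big\|_{L^4}\le(C\sqrt n)^n,\qquad\big\||\Pi(Z+W)|^n\big\|_{L^4}\le(C\sqrt{dn})^n .
$$
Truncate the Taylor series at degree $D=\lceil C'\Omega^2\rceil$, with $C'$ large. The remainder has $L^4(\mu)$ norm at most $C\sum_{n>D}(C\Omega/\sqrt n)^n\le C2^{-D}$. The truncated series, evaluated at $Z+W$, has $L^4$ norm at most
$$
Cd^{D/2}\Big(1+\sum_{n\ge1}(C\Omega/\sqrt n)^n\Big)\le d^{D/2}e^{C\Omega^2}.
$$
This proves (17).

**Step 2: A spectral decomposition.** Let $\hat\mu$ be the empirical prompt, or $\mu$ if $L=\infty$. For the rest of this proof, $P$, $M$ and $\nu$ refer to $\hat\mu$.

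The map $J^*u=\int k(\cdot,y)u(y)\,d\hat\mu(y)$ sends $L^2(\nu)$ to $\mathcal H$, with $\|J^*u\|^2_{\mathcal H}=\langle u,Pu\rangle_\nu$. Its adjoint is $Ju=u/M$, and $JJ^*=P$. For any polynomial $q$, it follows that
$$
\|q(P)J\|^2\le\sup_{x\in[0,1]}x\,q(x)^2. \tag{18}
$$
Let $q_K(x)=\eta\sum_{n<K}(1-\eta x)^n$. On $[0,1]$,
$$
xq_K(x)=1-(1-\eta x)^K,\qquad xq_K(x)^2\le K,\qquad x(1-\eta x)^{2K}\le C/K .
$$
The features are $F_{\mathrm{id}}=q_K(P)P\,\mathrm{id}$ and $F_s=-\beta\,q_K(P)\,\mathrm{id}$. Put $\zeta_{\mathrm{id}}=0$ and
$$
\zeta_s=\int\big[k(\cdot,y)s(y)+\nabla_yk(\cdot,y)\big]\,d\hat\mu(y),
$$
so that $J\zeta_s=Ps+\beta\,\mathrm{id}$. In both cases,
$$
F_f-f=-(I-\eta P)^Kf-q_K(P)J\zeta_f .
$$
Writing $\tilde f=J(M\tilde f)$ and using (18), we get
$$
\|F_f-f\|_\nu\le\|f-\tilde f\|_\nu+\frac C{\sqrt K}\|M\tilde f\|_{\mathcal H}+\sqrt K\,\|\zeta_f\|_{\mathcal H}. \tag{19}
$$

**Step 3: The three terms.** Let $Y=\int e^{2\beta|y|^2}d\hat\mu$. By (16), $\mathbb EY^2\le C$. Since $k(x,y)^2\le e^{\beta|x|^2+\beta|y|^2}$, we have $\int M^2d\hat\mu\le Y$. Cauchy–Schwarz and (17) then give
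$$
\mathbb E\|f-\tilde f\|_\nu^2\le Ce^{-c\Omega}.
$$
Next, Jensen's inequality and completing the square in the Fock norm give
$$
\mathbb E\|M\tilde f\|_{\mathcal H}^2\le\mathbb E\|k(\cdot,Z)\tilde f\|_{\mathcal H}^2=\mathbb E\big[e^{\beta|Z|^2}|\tilde f(Z+W)|^2\big]\le(2d)^{C\Omega^2}.
$$
Finally, $\zeta_s$ is an average of independent variables in $\mathcal H^d$, which are centered by Lemma 1. Hence
$$
\mathbb E\|\zeta_s\|_{\mathcal H}^2\le\frac2L\,\mathbb E\big[e^{\beta|Z|^2}\big(|s(Z)|^2+\beta d+\beta^2|Z|^2\big)\big]\le\frac{Cd}L .
$$
Choose $\Omega^2=c\log K/\log2d$, with $c$ so small that $(2d)^{C\Omega^2}\le\sqrt K$. Our assumption on $K$ ensures that $\Omega\ge1$. By (19), $\mathbb E\|F_f-f\|_\nu^2$ is bounded by the right-hand side of (7).

**Step 4: Removing the weight.** Every half-space $\{y:x^\top y\ge0\}$ has $\mu$-mass at least $c_1=\mathbb P(\mathcal N(0,1)\ge R/\xi)$. These sets have VC dimension at most $d+1$. For $L\ge Cd$, the Vapnik–Chervonenkis inequality shows that they all have $\hat\mu$-mass at least $c_1/2$, except with probability $e^{-cL}$. On this event $M\ge c_1/2$ everywhere, so $\|\cdot\|_{\hat\mu}\le C\|\cdot\|_\nu$.

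On the exceptional event, use $M(Z_i)\ge1/L$ and
$$
\|F_f-f\|_\nu^2\le CK^2\big(\|s\|_\nu^2+\|\mathrm{id}\|_\nu^2\big)\le CK^2dY .
$$
This event contributes at most $CL^3e^{-cL/2}\le C/L$. This proves (7).

Since $\Lambda\le\xi^{-2}+R^2+\sigma^2$, Lemma 6 gives the claim on the trained head. ∎

### C.4 Sharpness of the depth rate (proof of Proposition 9)

We use the notation of Appendix C.3. Here
$$
f^\star(x)=R\tanh(Rx/\xi^2),\qquad M(x)=e^{\beta^2\xi^2x^2/2}\cosh(\beta Rx).
$$
This single task is nondegenerate, since $s$ is not linear. By Theorem 8 and the proof of Lemma 6, the optimal $\Theta$ is bounded for large $K$. Let $h_K$ be its output and $\delta^2$ its regret.

With an infinite prompt, $F_f=JJ^*q_K(P)f$. By (18), $u=Mh_K$ satisfies $\|u\|_{\mathcal H}\le C\sqrt K$. So $u$ is entire and $|u(w)|\le C\sqrt Ke^{\beta|w|^2/2}$. For a large constant $b$, define
$$
G(w)=e^{-bw^2}\big[\cosh(Rw/\xi^2)\,u(w)-R\sinh(Rw/\xi^2)\,M(w)\big].
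$$
On the real line, the bracket equals $\cosh(Rx/\xi^2)\,M(x)\,(h_K-f^\star)(x)$. Cauchy–Schwarz gives $\int_{\mathbb R}|G|\le C\delta$. Moreover,
$$
|G(x+iy)|\le C\sqrt K\,e^{-(b-\beta)x^2+(b+\beta)y^2}.
$$
Shifting the contour of integration, we find that the Fourier transform of $G$ satisfies
$$
|\widehat G(\omega)|\le C\min\big(\delta,\sqrt K\,e^{-c\omega^2}\big).
$$

At the pole $w_0=i\pi\xi^2/(2R)$ of $f^\star$, the bracket equals $-iRM(w_0)$. This number does not depend on $K$, and it is nonzero because $\cos(\pi\beta\xi^2/2)\ne0$. Fourier inversion at $w_0$, split at $|\omega|=C\sqrt{\log K}$, gives
$$
c\le\int|\widehat G(\omega)|\,e^{|w_0||\omega|}\,d\omega\le C\delta\,e^{C\sqrt{\log K}}+C/K .
$$
Hence $\delta^2\ge e^{-C\sqrt{\log K}}$ for all large $K$. ∎
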